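\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{An Optimal Randomized Non-excludable Mechanism for DAOs with Collective Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Optimal Randomized Non-excludable Mechanism for DAOs}
\institute{}
\maketitle

\begin{abstract}
A decentralized autonomous organization (DAO) lets many people bid as one for a public good. The known truthful mechanisms for this task deny access to low bidders, and still lose a welfare factor that is logarithmic in the size of the DAO. Chen and Zhou gave each member a collective factor $\alpha$ and a hard budget equal to its value, and left full non-excludability open. We solve this problem for randomized mechanisms that are ex post incentive compatible in generic games. In a second-price auction among DAOs with at most $\ell$ members, the best welfare approximation ratio of such a mechanism that is individually rational, is budget balanced with non-negative payments, and gives \emph{every} member of the winning DAO \emph{full} access is exactly
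\[
\prod_{k=2}^{\ell}\frac{k(1+\alpha k)}{k(1+\alpha k)-1}.
\]
This equals $\ell$ for $\alpha=0$, but for every $\alpha>0$ it is below $1+1/\alpha$, however large the DAOs are. No bound independent of $\ell$ is possible for non-excludable mechanisms that are deterministic or truthful in dominant strategies.

Under the same requirements, allowing exclusion changes the optimal ratio to $\Theta(\log(2+\min\{\ell,1/\alpha\}))$. For a non-excludable project with a fixed cost and $\alpha>0$, the largest fraction of the first-best surplus that can be guaranteed for all group sizes is exactly $e^{-1/\alpha}$.
\end{abstract}

\section{Introduction}

Smart contracts make it cheap for strangers to pool their money under rules that none of them can change afterwards. The resulting decentralized autonomous organizations (DAOs) have begun to appear as bidders in auctions. The best known is ConstitutionDAO, whose more than 17,000 members raised about \$47 million in 2021 to bid for a copy of the United States Constitution \cite{BGR}. Such a group buys the item as a public good: it is meant to be enjoyed by all members, whatever they contributed.

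Bahrani, Garimidi and Roughgarden \cite{BGR} model these auctions with two levels. The auctioneer sees each DAO as one bidder. Each DAO turns its members' bids into one bid and, if it wins, decides who gets access and who pays. Their mechanism is truthful and approximates the optimal welfare within the harmonic number $H_\ell$, where $\ell$ is the size of the largest DAO. It achieves this by excluding every member who cannot afford an equal share of the price.

Chen and Zhou \cite{CZ} object that exclusion defeats the purpose of buying a public good. They observe that members of a DAO care about one another, and add $\alpha$ times the DAO's welfare to each member's utility. Their mechanism for this model gives some small members partial access. It still excludes the smallest ones, and for fixed $\alpha$ its approximation ratio still grows like $\log\ell$. They pose full non-excludability as an open problem.

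\subsection{Our Contributions}

In Section~\ref{s3}, we determine exactly how much welfare is compatible with full non-excludability in the utility model of \cite{CZ}. For every $\alpha\ge0$ and every $\ell$, the optimal ratio among randomized, budget-balanced, individually rational and ex post incentive compatible mechanisms is
\begin{equation}\label{eq:R}
R_\ell=\prod_{k=2}^{\ell}\frac{k(1+\alpha k)}{k(1+\alpha k)-1}.
\end{equation}
For selfish members $R_\ell=\ell$, while $R_\ell<1+1/\alpha$ for every $\alpha>0$. Thus any fixed positive collective factor removes both the exclusion and the logarithmic loss. For $\alpha=1$ and $\ell=17{,}000$, the ratios of the mechanisms of \cite{BGR} and \cite{CZ} exceed $10$ and $6$, respectively. Ours is below $1.69$.

The mechanism replaces the threat of exclusion by a small decrease in the DAO's chance of winning. A member's cost share shrinks as the DAO grows, whereas its stake in the others' welfare increases. The decreases needed to keep all members honest therefore have a bounded total effect.

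We depart from \cite{CZ} in two ways. First, the mechanism is randomized, so equal treatment holds in distribution. Non-excludability, budget balance and individual rationality hold for every outcome of the coins. Second, truthful bidding is optimal provided that fellow members do not \emph{overbid}; overbidding, in turn, is never profitable. We prove that a ratio independent of $\ell$ needs both departures. As in \cite{CZ}, incentives are guaranteed in generic games, and overbidding is deterred by the hard budgets.

In Section~\ref{s4}, we measure what exclusion would gain under the same requirements. The optimal ratio becomes $\Theta(\log(2+\min\{\ell,1/\alpha\}))$. So, with or without exclusion, a large DAO with a small collective factor $\alpha$ performs like a selfish DAO with about $1/\alpha$ members. We also treat the classical public project with a fixed cost, where the optimal surplus guarantee over all group sizes is $e^{-1/\alpha}$.

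\subsection{Related Work}

\noindent\textbf{DAOs in Auctions.}
The closest works are \cite{BGR} and \cite{CZ}, from which we take the two-level model and the utilities, respectively. Both consider deterministic mechanisms and dominant strategies. For selfish members, \cite{BGR} shows that $H_\ell$ is optimal under equal treatment, and argues informally that non-trivial guarantees require exclusion. Its mechanism is built on Shapley cost sharing \cite{MS}. Dobzinski et al.\ \cite{DMRS} prove a logarithmic lower bound on the social cost of randomized cost sharing with exclusion. Our lower bound in Section~\ref{s4.1} adapts their use of equal-revenue distributions.

\smallskip
\noindent\textbf{Non-excludable Public Goods.}
Mailath and Postlewaite \cite{MP} show that, with selfish agents and a cost proportional to the population, the probability of voluntary provision tends to zero. Xi and Xie \cite{XX} locate the threshold at costs of order $\sqrt n$ for $n$ independent agents. Mazorra \cite{Maz} notes a linear worst-case lower bound on the social cost of deterministic mechanisms without exclusion.

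\smallskip
\noindent\textbf{Social Preferences and Budgets.}
Kucuksenel \cite{Kuc} shows that interim efficient mechanisms come closer to efficient provision as altruism grows. Daske and March \cite{DM} obtain efficiency by exploiting private information about social preferences. Both assume a prior and use Bayesian incentives. Our guarantees need no prior, and participation is safe ex post. Collective utilities are a case of interdependent values, where ex post incentive compatibility is the usual notion; see \cite{CFMT} for public projects. Deterring overbids by occasionally collecting the whole reported budget is a known device \cite{CG,BCMX}, which we borrow.

\section{Preliminaries}\label{s2}

One public good is sold to DAOs with at most $\ell$ members each. In a DAO with members $[n]$, member $i$ has a value $v_i\ge0$ and makes a bid $b_i\ge0$. We write $S=\sum_i v_i$, and use $v_{-i}$ and $b_{-i}$ for the other members \emph{of the same DAO}.

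The upper-level mechanism is a second-price auction, with ties broken in a fixed order. The lower-level mechanism computes the DAO's bid $B$ from $b$. If the DAO wins at price $P$, the mechanism chooses an access level $x_i\in[0,1]$ and a payment $p_i$ for each member. If it loses, $x_i=p_i=0$. As in \cite{BGR}, payments are non-negative, and a DAO with one member submits that member's bid. The lower-level mechanism may be randomized, with independent coins for different DAOs.

The social welfare is $SW=\sum_i v_ix_i$, summed over the winning DAO. The \emph{approximation ratio} is the supremum of $OPT\_SW/\E[SW]$ under truthful bids, where $OPT\_SW$ is the largest total value of a DAO. Members maximize the expectation of the collective utility of \cite{CZ}: for a factor $\alpha\ge0$,
\[
u_i=\begin{cases}
v_ix_i-p_i+\alpha\, SW, & p_i\le v_i \text{ and } x_i>0,\\
-p_i, & p_i\le v_i \text{ and } x_i=0,\\
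-\infty, & p_i>v_i.
\end{cases}
\]

Fix the other DAOs' bids, and let $P$ be the highest of them. We call $P$ \emph{generic} for a bid vector $b$ if $\Pr[B=P]=0$ under $b$. All but countably many prices are generic. The properties of interest are the following.

\begin{enumerate}
\item \emph{Budget balance:} the winning DAO always has $\sum_i p_i=P$.
\item \emph{Individual rationality:} a truthful member always has $u_i\ge0$, whatever the others bid. In particular, $p_i\le b_i$.
\item \emph{Equal treatment:} if $b_i=b_j$, then $(x_i,p_i)$ and $(x_j,p_j)$ have the same distribution.
\item \emph{Non-excludability:} the winning DAO always has $x_i=1$ for all $i$.
\item \emph{Incentive compatibility (IC) in generic games:} $\E[u_i(v_i,b_{-i})]\ge\E[u_i(b_i,b_{-i})]$ for all $v$, $i$, $b_i$, and all $P$ generic for $(v_i,b_{-i})$.
\end{enumerate}

Since $u_i$ depends on the other members' true values, the last property comes in three strengths. \emph{Ex post IC} requires it for $b_{-i}=v_{-i}$. \emph{No-overbidding IC} requires it for all $b_{-i}\le v_{-i}$. \emph{Dominant-strategy IC} requires it for all $b_{-i}$. If bids had to be deposited out of the budgets, overbidding would be impossible and the last two would coincide.

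We call a mechanism \emph{valid} if it is budget balanced, individually rational and ex post IC. Our lower bounds do not assume equal treatment. In all our mechanisms, a one-member DAO that wins gets full access and pays the price, and a DAO that wins at price $0$ gives everyone full access.

The mechanism of \cite{BGR}, which we call $M_0$, sorts the bids non-increasingly and bids $\max_i i\,b_i$. It serves the largest set $A$ with $b_i\ge P/|A|$ for all $i\in A$, at equal shares. The mechanism $M_1$ of \cite{CZ} bids $\max_i\sum_{j\le i}\min\{b_j,(1+\alpha)b_i\}$. On the values $1,\frac12,\dots,\frac1\ell$, mechanism $M_0$ bids $1$, and $M_1$ bids at most
\[
\max_i\int_0^i\min\Big\{\frac1y,\frac{1+\alpha}{i}\Big\}\,dy=1+\ln(1+\alpha).
\]
An individual with a slightly higher value then wins. Their ratios are therefore at least $H_\ell$ and $H_\ell/(1+\ln(1+\alpha))$, respectively.

\section{Full Non-excludability and an Optimal Mechanism}\label{s3}

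\subsection{Large Members and the Ratio $R_\ell$}\label{s3.1}

Call a member \emph{large} at price $P$ if $b_i\ge P$, and \emph{small} otherwise. Suppose that $k$ members have value about $P$ and the others have value $0$. If the DAO wins, each of the $k$ members gains $P(1+\alpha k)$ and pays $P/k$ on average. By bidding $0$, it would keep the gain and avoid the payment. To prevent this, the $k$-th large bid must multiply the winning probability by at least $\omega(k)$, where
\[
\omega(t)=\frac{t(1+\alpha t)}{t(1+\alpha t)-1}.
\]
Put $R_0=0$, $R_1=1$ and $R_k=\omega(k)R_{k-1}$ for $k\ge2$, in agreement with \eqref{eq:R}. A DAO of size $n$ with a single interested member can then win with probability at most $1/R_n$.

Lemma~\ref{lem:R} in Appendix~\ref{appA} implies
\[
1+\frac{\ell-1}{1+2\alpha\ell}\;\le\; R_\ell\;\le\;1+\frac{\ell-1}{1+\alpha\ell}.
\]
For $\alpha>0$, let $a$ be the positive root of $\alpha a^2+a=1$. Then $\omega(k)=\frac{k(k+1/\alpha)}{(k-a)(k+a+1/\alpha)}$, and Euler's product for the Gamma function gives
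\[
\lim_{\ell\to\infty}R_\ell=\frac{\Gamma(2-a)\,\Gamma(2+a+1/\alpha)}{\Gamma(2+1/\alpha)}.
\]
For $\alpha=1$ this is about $1.685$.

The main work is to show that there is no worse obstruction. A DAO of many small members must also win often, so small bids must count. But a large member can pose as a small one, and the constraints above leave no slack. We let small bids count fully when there is no large member, slightly when there is one, and not at all when there are more.

\subsection{The Mechanism}\label{s3.2}

Consider a DAO with $n\ge2$ members. For a price $P>0$, let $k$ be the number of large members, and put
\[
c_i=\min\{b_i/P,\,1\},\qquad t=\sum_{i\in[n]}c_i .
\]

When $t\ge1$, the price can be shared by the following \emph{pooling lottery}, a continuous form of systematic sampling. Give the members consecutive arcs of lengths $c_i$ on a circle of circumference $t$. Choose a uniformly random arc of length $1$, and charge each member $P$ times its overlap with that arc. Then
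\begin{equation}\label{eq:pool}
\sum_ip_i=P,\quad p_i\le Pc_i,\quad \E[p_i]=\frac{Pc_i}{t},\quad \Pr[p_i>Py]>0\ \text{ for } y<c_i .
\end{equation}
The distribution of $p_i/P$ depends only on $c_i$ and $t$.

For $\alpha>0$ and $1\le t\le n$, define
\[
\phi(t)=\frac{\alpha n}{1+\alpha n}\exp\Big(\frac1{\alpha n}-\frac1{\alpha t}\Big),\qquad
\lambda=\begin{cases}1+\frac1{1+4\alpha},& n=2,\\[2pt] 1+\frac1{1+6\alpha},& n\ge3,\end{cases}
\]
\[
g_0(t)=\lambda\,\phi(t),\qquad g_1(t)=\max\{\lambda-\omega(t),0\}\,\phi(t).
\]
In all other cases ($k\ge2$, or $t<1$, or $\alpha=0$), put $g_k(t)=0$. Our mechanism $M^*$, given in Algorithm~\ref{alg}, bids at least $P$ with probability
\[
q(P)=\frac{R_k+g_k(t)}{R_n}.
\]
The large members finance the part $R_k$, and all members together finance the part $g_k(t)$.

\begin{algorithm}[h]
\caption{The Non-excludable Mechanism $M^*$}\label{alg}
\LinesNumbered
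\KwIn{$b_1,\dots,b_n$, where $n\ge2$}
draw $\xi$ uniformly from $(0,1]$\;
submit $B=\sup\{P>0: q(P)\ge\xi\}$, where $\sup\emptyset=0$\;
\If{the DAO wins at a price $P$}{
 set $x_i\leftarrow1$ for every $i$\;
 \If{$P>0$}{
  compute $k$ and $t$ at the price $P$, and use fresh coins below\;
  with probability $R_k/(R_k+g_k(t))$, charge the whole price to a uniformly random large member\;
  otherwise, share the price by the pooling lottery\;
 }
}
\end{algorithm}

The function $q$ is non-increasing and takes $O(n)$ operations to evaluate, so $B$ can be found to any precision by bisection. As an example, let $\alpha=1$ and $b=(60,30,30)$. The DAO surely wins at any price below $30$. At $P=40$ we have $k=1$ and $t=2.5$, and it wins with probability about $0.77$. At $P=80$ we have $k=0$ and $t=1.5$. It then wins with probability about $0.47$, and the expected payments upon winning are $40$, $20$ and $20$.

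\subsection{Analysis of the Mechanism}\label{s3.3}

The two theorems of this section are proved in Appendix~\ref{appA}.

\begin{theorem}\label{thm1}
For every $\alpha\ge0$, mechanism $M^*$ satisfies budget balance, individual rationality, equal treatment and non-excludability, and its approximation ratio is at most $R_\ell$. In generic games:
\begin{itemize}
\item[(a)] it is no-overbidding IC, and against arbitrary $b_{-i}$ no overbid is better than the truthful bid;
\item[(b)] under any joint deviation from truthful bids within a DAO, either some overbidding member has expected utility $-\infty$, or no member of the DAO gains.
\end{itemize}
\end{theorem}

The proofs of (a) and (b) use only that winning is worth at least $v_i+\alpha S$ to member $i$. Members may therefore have different private collective factors, as long as $\alpha$ is a lower bound on all of them. The welfare guarantee concerns the worst case, and $M_0$ or $M_1$ can do better on particular instances.

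The next theorem shows that $M^*$ is exactly optimal, and that both departures from \cite{CZ} are needed.

\begin{theorem}\label{thm2}
Let $\alpha\ge0$ and $\ell\ge2$. Every valid non-excludable mechanism has approximation ratio at least $R_\ell$. If it is deterministic, its ratio is infinite. If it is dominant-strategy IC, its ratio is at least $\big(\frac{\ell+1}2\big)^{1/(1+\alpha)}$.
\end{theorem}

\section{Exclusion and Public Projects}\label{s4}

\subsection{What Exclusion Can Achieve}\label{s4.1}

To see what non-excludability costs, we now drop it. For $\alpha>0$, let $N=\lceil1/\alpha\rceil$ and $\kappa=1/N$. The mechanism $M^\circ$ draws $\theta_1,\dots,\theta_n$ independently and uniformly from $[0,1]$. At a price $P>0$, it sets $c_i=\min\{b_i/P,\kappa\}$ and \emph{admits} member $i$ if
\[
\theta_i\le e^{(c_i-\kappa)/\alpha}.
\]
Let $t(P)$ be the sum of $c_i$ over the admitted members. The DAO bids $\sup\{P>0:t(P)\ge1\}$. If it wins at price $P>0$, the members admitted at $P$ get full access and share the price by the pooling lottery. The others get nothing and pay nothing.

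Mechanism $M^\circ$ captures the value of the many small members, and $M_0$ captures that of the top $N$. Choosing between them with a fair coin gives ratio $O(\log(1+N))$. The following theorem is proved in Appendix~\ref{appB}.

\begin{theorem}\label{thm3}
Let $L=\min\{\ell,1/\alpha\}$, with $L=\ell$ if $\alpha=0$. When exclusion and partial access are allowed, the optimal approximation ratio of valid mechanisms is $\Theta(\log(2+L))$, with absolute constants. The upper bound is achieved with equal treatment and no-overbidding IC.
\end{theorem}

Since $R_\ell=\Theta(1+L)$, non-excludability raises the ratio from logarithmic to linear in $L$.

\subsection{Public Projects with a Fixed Cost}\label{s4.2}

Suppose that one group decides whether to build a non-excludable project at a known cost $P>0$. The properties of Section~\ref{s2} apply with building in place of winning. There are no ties, so IC is required at every $P$. The objective is the surplus, which is $S-P$ if the project is built and $0$ otherwise. The first-best surplus is $\max\{S-P,0\}$. The following is also proved in Appendix~\ref{appB}.

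\begin{theorem}\label{thm4}
Let $\alpha>0$ and $t=\sum_i\min\{b_i/P,1\}$. Build with probability $e^{-1/(\alpha t)}$ if $t\ge1$, never build if $t<1$, and share the cost by the pooling lottery. This non-excludable mechanism is valid and no-overbidding IC, and its expected surplus is at least $e^{-1/\alpha}$ times the first best. No valid non-excludable mechanism guarantees a larger constant for all group sizes and costs.
\end{theorem}

\section{Future Directions}\label{s5}

Our mechanisms rely on hard budgets. It would be useful to know the optimal ratio when paying more than one's value carries only a finite penalty. Theorem~\ref{thm1}(b) covers joint misreports by a fixed set of members. It does not cover false identities, or subgroups that pool their budgets and enter as one member as in \cite{CZ}. Finally, the exact ratio with exclusion remains open, as does non-excludability when several goods are sold.

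\appendix
\section{Missing Proofs for Section~\ref{s3}}\label{appA}

\noindent{\bf Theorem~\ref{thm1}.} (Restated)
{\em For every $\alpha\ge0$, mechanism $M^*$ satisfies budget balance, individual rationality, equal treatment and non-excludability, has ratio at most $R_\ell$, and has the incentive properties (a) and (b) in generic games.}

\medskip
The proof uses four lemmas. Note that the definition of $R_k$ is equivalent to
\begin{equation}\label{eq:rec}
R_k/k=(R_k-R_{k-1})(1+\alpha k)\qquad(k\ge2).
\end{equation}
Also, $R_k/k$ is non-increasing for $k\ge1$, because $\omega(k)\le k/(k-1)$ for $k\ge2$.

\begin{lemma}\label{lem:R}
Let $\mu_n=(8n+4)/5$. For all $n\ge1$ and $\alpha\ge0$,
\[
\frac{n-1}{1+\alpha\mu_n}\le R_n-1\le\frac{n-1}{1+\alpha n}.
\]
\end{lemma}

\begin{proof}
For $k\ge2$,
\[
\omega(k)=1+\frac1{k-1+\alpha k^2}\le1+\frac1{(k-1)(1+\alpha k)}=\frac{k\,(1+\alpha(k-1))}{(k-1)(1+\alpha k)}.
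\]
The product telescopes to $R_n\le\frac{n(1+\alpha)}{1+\alpha n}$, which is the upper bound.

For the lower bound, put $r_n=1+\frac{n-1}{1+\alpha\mu_n}=\frac{n+\alpha\mu_n}{1+\alpha\mu_n}$. As $r_1=1$, it suffices to show $r_n\le\omega(n)r_{n-1}$ for $n\ge2$, that is, $n(1+\alpha n)(r_n-r_{n-1})\le r_n$. We have
\[
r_n-r_{n-1}=\frac{1+12\alpha/5}{(1+\alpha\mu_n)(1+\alpha\mu_{n-1})}.
\]
The claim then follows from
\begin{multline*}
(n+\alpha\mu_n)(1+\alpha\mu_{n-1})-n(1+\alpha n)\big(1+\tfrac{12}5\alpha\big)\\
=\tfrac15(3n-2)(n-2)\,\alpha+\tfrac4{25}(n^2-4)\,\alpha^2\ge0 .
\end{multline*}
\qed
\end{proof}

The second lemma will ensure that a large member does not want to pose as a small one.

\begin{lemma}\label{lem:g}
Let $n\ge2$, $\alpha\ge0$ and $0\le t\le n$.
\begin{itemize}
\item[(i)] $g_k(t)$ is non-decreasing in $t$ and non-increasing in $k$, and $R_k+g_k(t)$ is non-decreasing in $k$.
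\item[(ii)] Let $W=1+\alpha t$. For every integer $j\ge0$ with $j+1\le t$,
\[
\big(g_j(t)-g_{j+1}(t)\big)\Big(W-\frac1t\Big)\le(R_{j+1}-R_j)\,W-\frac{R_{j+1}}{j+1}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The right side of (ii) equals $\alpha t$ for $j=0$. By \eqref{eq:rec}, it equals $(R_{j+1}-R_j)\,\alpha(t-j-1)$ for $j\ge1$. It is therefore non-negative, which settles the cases $\alpha=0$ and $j\ge2$. Since all $g_k$ vanish for $t<1$ and are non-negative, we may assume $\alpha>0$ and $t\ge1$.

The function $e^y/(1+y)$ is increasing for $y\ge0$. Comparing $y=1/(\alpha n)$ with $y=1/(\alpha t)$ gives
\begin{equation}\label{eq:phi}
\phi(t)\le\alpha t/W .
\end{equation}

(i) The first two claims hold because $\phi$ is increasing, while $\omega$ is decreasing and at least $1$. For the third, \eqref{eq:phi} gives
\[
g_0-g_1\le\omega\phi\le\frac{\alpha t^2}{\alpha t^2+t-1}\le R_1-R_0,\qquad
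g_1\le\lambda-1\le\frac1{1+4\alpha}=R_2-R_1 .
\]

(ii) Note that $W-1/t=W/\omega(t)$. For $j=0$, the left side is at most $\phi W\le\alpha t$, as required. For $j=1$, the left side is at most $\max\{\lambda/\omega(t)-1,0\}\,\alpha t$, and the right side is $\alpha(t-2)/(1+4\alpha)$. So it suffices to show, for $2\le t\le n$, that
\[
\omega(t)\Big(1+\frac{1-2/t}{1+4\alpha}\Big)-\lambda\ge0 .
\]
For $n=2$ we have $t=2$, and equality holds. For $n\ge3$, put $y=1/t$. The expression equals
\[
\frac{2\big(\alpha y^2+\alpha^2(1-6y+12y^2)\big)}{(\alpha+y-y^2)(1+4\alpha)(1+6\alpha)},
\]
which is positive because $1-6y+12y^2=\frac14+12(y-\frac14)^2$. \qed
\end{proof}

The third lemma will ensure that a DAO without large members wins often enough.

\begin{lemma}\label{lem:key}
For $n\ge2$, $\alpha>0$ and $1<t\le n$, we have $g_0(t)\ge\dfrac{t-R_n}{t-1}$.
\end{lemma}

\begin{proof}
Put
\[
K=\frac{\mu_n}n,\qquad d=\frac{K(n-1)}n,\qquad z=\frac1\alpha\Big(\frac1t-\frac1n\Big),\qquad s=\frac z{d-\alpha Kz}.
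\]
Here $z\ge0$ and $d-\alpha Kz=K(1-1/t)>0$, so $s\ge0$. Direct substitution gives $\phi(t)=\frac{\alpha n}{1+\alpha n}e^{-z}$ and $\frac{n-1}{t-1}=1+\alpha Kns$. By Lemma~\ref{lem:R},
\[
\frac{t-R_n}{t-1}=1-\frac{R_n-1}{t-1}\le1-\frac{1+\alpha Kns}{1+\alpha Kn}=\frac{\alpha Kn}{1+\alpha Kn}\,(1-s).
\]
We have $1-s\le e^{-s-s^2/2}$. Moreover $s\ge z/d+\alpha Kz^2/d^2$, so
\[
z-s-\frac{s^2}2\le\frac{d-1}d\,z-\frac{1+2\alpha K}{2d^2}\,z^2\le T,\qquad\text{where } T=\frac{(d-1)^2}{2+4\alpha K}.
\]
Together these give
\[
\frac{t-R_n}{t-1}\le C e^T\phi(t),\qquad\text{where } C=\frac{K(1+\alpha n)}{1+\alpha Kn}=1+\frac{K-1}{1+\alpha Kn}.
\]
We need $Ce^T\le\lambda$. As $e^{-T}\ge1-T$, it is enough to show $T\le1-C/\lambda$.

Case 1: $n=2$. Then $K=2$ and $d=1$, so $T=0$ and $C=\lambda$.

Case 2: $n=3$. Then $K=\frac{28}{15}$ and $d=\frac{56}{45}$, so $\frac32(d-1)^2=\frac{121}{1350}<\frac2{15}=2-K$. Hence
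\[
T\le\frac{\frac32(d-1)^2}{2+6\alpha K}\le\frac{2-K}{2+6\alpha K}=1-\frac C\lambda .
\]

Case 3: $n\ge4$. Since $Kn\ge6$, we have $C\le\frac{K+6\alpha}{1+6\alpha}$ and thus $1-\frac C\lambda\ge\frac{2-K}{2+6\alpha}$. Since $4K\ge6$, we have $T\le\frac{(d-1)^2}{2+6\alpha}$. Finally, $d-1=\frac15(3-\frac4n-\frac4{n^2})\ge0$, so
\[
(d-1)^2\le\frac{(3-4/n)^2}{25}\le\frac{9-20/n}{25}<\frac{10-20/n}{25}=2-K .
\]
\qed
\end{proof}

The last lemma shows that underbidding in the pooling lottery does not pay.

\begin{lemma}\label{lem:mono}
Let $\alpha>0$, $\tau\ge0$, $\bar c\ge0$ and $w\ge\bar c+\alpha(\tau+\bar c)$. For $c\in[0,\bar c]$, write $t=\tau+c$. Suppose that $f(c)\,e^{1/(\alpha t)}$ is non-negative and non-decreasing on the range where $t\ge1$. Then the function that equals $f(c)(w-c/t)$ for $t\ge1$, and $0$ for $t<1$, is non-negative and non-decreasing on $[0,\bar c]$.
\end{lemma}

\begin{proof}
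For $t\ge1$ we have $w-c/t\ge w-c\ge\alpha t$. Therefore
\[
\frac{d}{dc}\Big[e^{-1/(\alpha t)}\Big(w-\frac ct\Big)\Big]
=e^{-1/(\alpha t)}\Big[\frac{w-c/t}{\alpha t^2}-\frac\tau{t^2}\Big]\ge e^{-1/(\alpha t)}\,\frac{t-\tau}{t^2}\ge0 .
\]
On this range the function is thus a product of two non-negative non-decreasing functions. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm1}]
A one-member DAO gets non-negative utility from winning when $P\le v_1$, and utility $-\infty$ from winning when $P>v_1$. Its incentives are thus those of an ordinary second-price bidder. In parts 1--5 we assume $n\ge2$.

\smallskip\noindent{\em 1. The bid and the basic properties.}
Both $k$ and $t$ are non-increasing in $P$. By Lemma~\ref{lem:g}(i), so is $q$, and $0\le q\le1$. As $P'\uparrow P$, the number $k$ eventually equals its value at $P$, and $t$ decreases to its value at $P$. Each $g_k$ is right-continuous, so $q$ is left-continuous. Hence $B\ge P$ exactly when $q(P)\ge\xi$, and $\Pr[B\ge P]=q(P)$. For $P>\sum_ib_i$ we have $k=0$ and $t<1$, so $B\le\sum_ib_i$.

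If the DAO wins at $P>0$, then $R_k+g_k(t)>0$. A large member is charged the whole price only if $k\ge1$, and the pooling lottery is used only if $t\ge1$. So the mechanism is well defined, and it is non-excludable by construction. By \eqref{eq:pool}, the payments sum to $P$, satisfy $p_i\le b_i$, and have the same distribution for equal bids. This gives budget balance, individual rationality and equal treatment.

If the price $0$ is generic, the DAO surely wins for free, and every member has its largest possible utility. So in parts 2--5 we scale to $P=1$. Let $U_i(b)$ be member $i$'s expected utility if the DAO wins exactly when $B\ge1$.

\smallskip\noindent{\em 2. Overbids.}
Let $b$ be arbitrary, let $O$ be a set of members who overbid, and let $b'$ replace their bids by their values. We claim that either $U_i(b)=-\infty$ for some $i\in O$, or $b$ and $b'$ give the same distribution of outcomes.

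Members of $O$ with $v_i\ge1$ are large under both vectors and make no difference, so assume that $v_i<1$ for all $i\in O$ and $O\ne\emptyset$. If some $i\in O$ has $b_i\ge1$, it pays $1>v_i$ with positive probability. Otherwise $b$ and $b'$ have the same large members. If $g_k(t)>0$ under $b$, then by \eqref{eq:pool} each $i\in O$ pays more than $v_i$ with positive probability. If $g_k(t)=0$ under $b$, the same holds under $b'$, and the outcome depends only on the set of large members. This proves the claim.

\smallskip\noindent{\em 3. For $b\le v$, the utility $U_i(b)$ is non-decreasing in $b_i$.}
Let $w=v_i+\alpha S$. No payment exceeds a budget, so
\begin{equation}\label{eq:U}
R_nU_i(b)=R_kw+g_k(t)\Big(w-\frac{c_i}t\Big)-\one[b_i\ge1]\,\frac{R_k}k ,
\end{equation}
where the middle term is $0$ if $t<1$, and the last is $0$ if $b_i<1$. Let $j$ be the number of other large members, $\tau=\sum_{h\ne i}c_h$ and $\bar c=\min\{v_i,1\}$. Since $b_{-i}\le v_{-i}$, we have $w\ge\bar c+\alpha(\tau+\bar c)$.

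For a bid $c<1$, the right side of \eqref{eq:U} is
\[
F(c)=R_jw+g_j(\tau+c)\Big(w-\frac c{\tau+c}\Big).
\]
If $\alpha=0$, then $F$ is constant. Otherwise $g_j(t)e^{1/(\alpha t)}$ is non-decreasing, so $F$ is non-decreasing on $[0,\bar c]$ by Lemma~\ref{lem:mono}.

All bids of at least $1$ are equivalent. It remains to compare them with $F(1)$ when $v_i\ge1$. With $t=\tau+1\ge j+1$, such a bid gives $F(1)+D$, where
\[
D=(R_{j+1}-R_j)\,w-\frac{R_{j+1}}{j+1}-\big(g_j(t)-g_{j+1}(t)\big)\Big(w-\frac1t\Big).
\]
The coefficient of $w$ in $D$ is non-negative by Lemma~\ref{lem:g}(i), and $w\ge1+\alpha t$. Lemma~\ref{lem:g}(ii) now gives $D\ge0$.

\smallskip\noindent{\em 4. For $b\le v$, the utility $U_i(b)$ is non-decreasing in the other bids.}
Raising another bid weakly raises $t$ and $k$. First raise $t$ with $k$ fixed. The middle term of \eqref{eq:U} is $0$ for $t<1$, and is a product of non-negative non-decreasing functions for $t\ge1$. Then raise $k$ with $t$ fixed. The coefficient $R_k+g_k(t)$ of $w$ does not decrease, and neither $g_k(t)c_i/t$ nor $R_k/k$ increases.

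\smallskip\noindent{\em 5. Properties (a) and (b).}
Suppose first that the DAO wins ties. Then (a) follows from part 2 with $O=\{i\}$ and from part 3. For (b), apply part 2 to the set of all overbidders. Either one of them has utility $-\infty$, or $U_i(b)=U_i(b')\le U_i(v)$ for every $i$, by parts 3 and 4.

Now suppose that it loses ties. The payment coins are independent of $\xi$. So, under any bid vector with $q(1)>0$, all members' expected utilities are multiplied by the common factor $\Pr[B>1]/\Pr[B\ge1]\in[0,1]$, where $0\cdot(-\infty)=0$. If $q(1)=0$, they are all $0$. The truthful utilities being compared are non-negative, and are unchanged because the price is generic. Hence (a) and (b) still hold.

\smallskip\noindent{\em 6. Welfare.}
Under truthful bids, part 1 shows that $SW$ is at least the winning bid. Consider a DAO with $S=OPT\_SW$. If it has one member, it bids $S$ and we are done. Otherwise we claim that, for every $P>0$,
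\begin{equation}\label{eq:welf}
q(P)\,S+(1-q(P))\,P\ge S/R_n .
\end{equation}
If $k\ge1$, this holds because $q(P)\ge1/R_n$. If $k=0$, then $S=tP$, and \eqref{eq:welf} is equivalent to $g_0(t)(t-1)\ge t-R_n$. The left side is never negative, which settles $t\le R_n$. If $t>R_n$, then $\alpha>0$, since otherwise $R_n=n\ge t$. Lemma~\ref{lem:key} then applies.

Condition on the highest competing bid $P\ge0$. The welfare is $S$ if $B>P$, and at least $P$ otherwise. Applying \eqref{eq:welf} at prices decreasing to $P$ gives
\[
\E[SW\mid P]\ge\Pr[B>P]\,S+\Pr[B\le P]\,P\ge S/R_n\ge OPT\_SW/R_\ell .
\]
\qed
\end{proof}

\bigskip
\noindent{\bf Theorem~\ref{thm2}.} (Restated)
{\em For $\alpha\ge0$ and $\ell\ge2$, a valid non-excludable mechanism has ratio at least $R_\ell$. The ratio is infinite if the mechanism is deterministic, and at least $(\frac{\ell+1}2)^{1/(1+\alpha)}$ if it is dominant-strategy IC.}

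\medskip
For $A\subseteq[n]$, let $\one_A$ be the bid vector that is $1$ on $A$ and $0$ elsewhere.

\begin{lemma}\label{lem:chain}
Fix a valid non-excludable mechanism and a price $P$ generic for every $\one_A$. Let $q_A$ be the winning probability under $\one_A$, and let $\bar q_k$ be its average over the sets of size $k$. For $1\le k\le n$,
\[
\bar q_{k-1}\le\Big(1-\frac P{kw_k}\Big)\bar q_k
\]
with $w_k=1+\alpha k$. Under dominant-strategy IC, this also holds with $w_k=1+\alpha$.
\end{lemma}

\begin{proof}
Let $|A|=k$, and let $m_i$ be member $i$'s expected payment under $\one_A$. A member bidding $0$ pays $0$, so $\sum_{i\in A}m_i=Pq_A$. If the true values are $\one_A$, winning is worth $w_k=1+\alpha k$ to each $i\in A$. This remains so when $i$ bids $0$, by non-excludability. Hence
\[
w_kq_A-m_i\ge w_kq_{A\setminus\{i\}} .
\]
Under dominant-strategy IC, we may keep these bids and take the true values to be $\one_{\{i\}}$. This gives the same inequality with $w_k=1+\alpha$. Summing over $i\in A$ and averaging over $A$ yields $(kw_k-P)\bar q_k\ge kw_k\bar q_{k-1}$. \qed
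\end{proof}

\begin{proof}[of Theorem~\ref{thm2}]
Let a DAO with $\ell$ members compete with an individual of value $P\in(0,1)$, where $P$ is generic for every $\one_A$. By Lemma~\ref{lem:chain} and $\bar q_\ell\le1$, some member $i$ has
\[
q_{\{i\}}\le\pi(P):=\prod_{k=2}^\ell\Big(1-\frac P{kw_k}\Big)<1 .
\]

Suppose that $i$ has value $1$, and that the other members have value $0$ and bid $0$. Whatever $i$ bids, it pays exactly $P$ when the DAO wins, and then has utility $1+\alpha-P>0$. By ex post IC, no bid $V>1$ makes the DAO win with probability more than $q_{\{i\}}$.

Now let $i$'s true value be $V$. Then $OPT\_SW=V$ and $\E[SW]\le q_{\{i\}}V+P$. Letting $V\to\infty$, the ratio is at least $1/q_{\{i\}}\ge1/\pi(P)$. Letting $P\uparrow1$ through generic prices gives $R_\ell$.

For a deterministic mechanism, $q_{\{i\}}<1$ means $q_{\{i\}}=0$, so the ratio is infinite. Under dominant-strategy IC, the choice $w_k=1+\alpha$ gives the bound
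\[
\prod_{k=2}^\ell\Big(1-\frac1{k(1+\alpha)}\Big)^{-1}\ge\exp\Big(\frac{H_\ell-1}{1+\alpha}\Big)\ge\Big(\frac{\ell+1}2\Big)^{1/(1+\alpha)} .
\]
\qed
\end{proof}

\section{Missing Proofs for Section~\ref{s4}}\label{appB}

\noindent{\bf Theorem~\ref{thm3}.} (Restated)
{\em With exclusion and partial access allowed, the optimal ratio of valid mechanisms is $\Theta(\log(2+L))$, where $L=\min\{\ell,1/\alpha\}$. The upper bound is achieved with equal treatment and no-overbidding IC.}

\begin{proof}
Both $M_0$ and $M^\circ$ satisfy budget balance, individual rationality and equal treatment by construction. The rest of the proof has three parts.

\smallskip\noindent{\em 1. Incentives.}
A price generic for a mixture of the two mechanisms is generic for each, so we treat them separately. As before, we may take $P=1$, and we first let the DAO win ties.

In $M_0$, fix $b_{-i}$, and let $A$ be the set served when $i$ bids at least $1$. Any bid of at least $1/|A|$ leads to the same set and the payment $1/|A|$. Any lower bid leaves $i$ unserved, with utility $0$. Being served has non-negative utility if $v_i\ge1/|A|$, and utility $-\infty$ otherwise. So the truthful bid is optimal. Losing a tie only changes a deviation's utility to $0$.

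In $M^\circ$, the function $t(\cdot)$ is non-increasing and left-continuous, so $B\ge1$ exactly when $t(1)\ge1$. If a bid has $c_i>v_i$, then by \eqref{eq:pool} its expected utility is $-\infty$ or $0$, under either tie rule. All other bids have $c_i\le\bar c:=\min\{v_i,\kappa\}$. Fix $b_{-i}\le v_{-i}$ and $\theta_{-i}$, let $A$ be the set of other admitted members, and put
\[
\tau=\sum_{h\in A}c_h,\qquad w=(1+\alpha)v_i+\alpha\sum_{h\in A}v_h\ \ge\ \bar c+\alpha(\tau+\bar c).
\]
With $c=c_i$ and $t=\tau+c$, member $i$'s expected utility is $e^{(c-\kappa)/\alpha}(w-c/t)$ if $t\ge1$, and $0$ otherwise. As $c+1/t$ is non-decreasing for $t\ge1$, Lemma~\ref{lem:mono} shows that the truthful choice $c=\bar c$ is optimal. These bids have non-negative utility in every outcome, so losing ties cannot improve them.

\smallskip\noindent{\em 2. Upper bound.}
Mechanism $M_0$ has ratio at most $H_\ell$ \cite[Theorem 3.2]{BGR}. It suffices to show that, for $\alpha>0$, the fair mixture has ratio at most $4(H_N+12)$.

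In both mechanisms, $SW$ is at least the winning bid $B$. Indeed, the members served at a price $P\le B$ include those served at the price $B$, whose values sum to at least $B$. Take a DAO with $S=OPT\_SW>0$, sort its values non-increasingly, and put $Y=S/(H_N+12)$. We show that its expected bid is at least $Y/4$.

This is clear if it has one member, or if $\max_i i\,v_i\ge Y$. Otherwise $v_i<Y/i$ for all $i$. The members with $i>N$ then have values below $\kappa Y$, and their total value is at least $S-YH_N=12Y$. At the price $Y$, each is admitted with probability at least $e^{-\kappa/\alpha}>1/3$. So $t(Y)$ is a sum of independent variables in $[0,1]$, with mean $\nu\ge4$ and variance at most $\nu$. Chebyshev's inequality gives $\Pr[t(Y)<1]\le\nu/(\nu-1)^2\le4/9$. Thus $M^\circ$ bids at least $Y$ with probability more than $1/2$, as required.

\smallskip\noindent{\em 3. Lower bound.}
Every ratio is at least $1$, so assume $L\ge8$. Put $r=\lfloor\log_8L\rfloor$, $V=2^r$ and $n=V^2$. Then $n\le\ell$ and $\alpha nV\le1$. Draw the values of $n$ members independently from $\{1,2,4,\dots,V\}$, with $\Pr[v_i\ge2^j]=2^{-j}$ for $0\le j\le r$. Then $\E[S]=n(1+r/2)$. The competitor is an individual with a value $P\in[5n,6n]$ that is generic for all these profiles. Let $Q(v)$ be the DAO's winning probability, and let $\bar Q=\E[Q]$.

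Fix $i$ and $v_{-i}$. Let $X_j$ and $U_j$ be member $i$'s expected access and utility when it truthfully bids $2^j$. A member of value $2^j$ can afford every payment that follows the bid $2^{j-1}$. Hence $U_j\ge U_{j-1}+(1+\alpha)2^{j-1}X_{j-1}$, and $U_0\ge0$. Averaging over $v_i$,
\[
\E[u_i]=U_0+\sum_{j=1}^r2^{-j}(U_j-U_{j-1})\ge\frac{1+\alpha}2\sum_{j<r}X_j,
\qquad
\E[v_ix_i]=\frac12\sum_{j<r}X_j+X_r .
\]
The other members' welfare adds at most $\alpha nV\le1$ to $u_i$, and only when the DAO wins. So $\E[p_i]\le(1+\alpha)\E[v_ix_i]-\E[u_i]+\E[Q]$, and therefore
\[
\E[p_i]\le(1+\alpha)X_r+\E[Q]\le2V\,\E\big[Q\,\one[v_i=V]\big]+\E[Q].
\]

Let $Z$ be the number of members with value $V$. It has mean $V$ and variance at most $V$. Average over $v_{-i}$ and sum over $i$. Budget balance and the Cauchy--Schwarz inequality give
\[
P\bar Q\le2V\,\E[ZQ]+n\bar Q\le2V\Big(V\bar Q+\sqrt{V\bar Q}\Big)+n\bar Q=3n\bar Q+2V\sqrt{V\bar Q}.
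\]
Since $P\ge5n$ and $n=V^2$, this implies $\bar Q\le1/V$. The expected welfare is then at most $nV\bar Q+P\le7n$. So the ratio is at least $(1+r/2)/7=\Omega(\log L)$. \qed
\end{proof}

\bigskip
\noindent{\bf Theorem~\ref{thm4}.} (Restated)
{\em For $\alpha>0$, the mechanism of Section~\ref{s4.2} is non-excludable, valid and no-overbidding IC, and guarantees an $e^{-1/\alpha}$ fraction of the first-best surplus. No valid non-excludable mechanism guarantees a larger constant for all group sizes and costs.}

\begin{proof}
Budget balance and individual rationality follow from \eqref{eq:pool}. Scale to $P=1$. An overbid either leaves $c_i$ unchanged or has $c_i>v_i$, in which case its expected utility is $-\infty$ or $0$. When $b_{-i}\le v_{-i}$, underbids are unprofitable by Lemma~\ref{lem:mono} with $f(c)=e^{-1/(\alpha(\tau+c))}$. Under truthful bids, $t\ge1$ exactly when $S\ge P$. So the project is never built if $S<P$, and is built with probability at least $e^{-1/\alpha}$ otherwise.

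For optimality, take an integer cost $P\ge2$ and $n=P^2$ members. Lemma~\ref{lem:chain} applies unchanged, and gives
\[
\bar q_{P+1}\le\prod_{k=P+2}^{P^2}\Big(1-\frac P{k(1+\alpha k)}\Big)\le\exp\Big(-\sum_{k=P+2}^{P^2}\frac P{k(1+\alpha k)}\Big).
\]
The sum tends to $1/\alpha$ as $P\to\infty$. Thus some profile with first-best surplus $1$ has expected surplus at most $e^{-1/\alpha}+o(1)$. \qed
\end{proof}

\end{document}
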